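# Maximum-Likelihood Influence Learning in One Pass: A Near-Tight Memory–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The influence probabilities of the independent cascade model are usually fitted by maximum likelihood, with many passes over an action log. The STRIP algorithms need one pass and near-linear memory, but they estimate a pairwise frequency in place of the model's parameters. We determine, up to lower-order factors, the memory needed to fit the model itself in one pass.

A learner has *ratio* $\rho$ if, for each user, its likelihood is within a factor $\rho$ per adoption of the optimum. Consider any graph with $n$ nodes, $m$ edges and in-degrees $d_v$, and streams that list one cascade at a time. We achieve any ratio $\rho\ge2$ with $\tilde O(n+m+\sum_v d_v^2/\rho)$ bits. We prove that $S$ bits suffice only if $S+m=\Omega(\sum_v d_v^{2-\gamma}/\rho)$, for every fixed $\gamma>0$. The lower bound holds even if the cascades are drawn from the model, with adversarially chosen seeds.

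We also give conditions under which near-linear memory suffices. With a fixed rate of spontaneous adoption and a bound on each user's total incoming influence, min-wise sketches of total size $\tilde O(n)$ yield a nearly optimal likelihood.

**Keywords:** Social influence, Independent cascade, Maximum likelihood, Streaming, Space lower bounds.

## 1. INTRODUCTION

Models of information diffusion, and the viral marketing algorithms built on them [12], take as input a probability for each link of a social network. These probabilities have to be learned from a log of user actions, which is often too large to store.

Kutzkov, Bifet, Bonchi and Gionis [14] introduced the problem of learning them in one pass. They set aside the maximum-likelihood estimator [19] because its EM algorithm is iterative. Their STRIP methods estimate the Jaccard probability of [11], which counts how often one user acts shortly after another. This statistic gives full credit to every neighbor who precedes an adoption, so it is not in general the parameter of the cascade model. Their work leaves open whether the substitution was necessary.

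We show that, for general models, it was. Let $N_v$ be the number of actions that user $v$ performs shortly after an in-neighbor. An estimate has ratio $\rho$ for $v$ if its likelihood for $v$'s behavior is at least $\rho^{-N_v}$ times the maximum. Ratio $e\,d_v$ is trivial: it is attained by an estimator that uses only $N_v$ and the number of failed attempts on each edge. When all in-degrees equal $d=n^{\Omega(1)}$, we prove that every one-pass learner with $\tilde O(m)$ memory has worst-case ratio at least $d^{1-o(1)}$. Thus enough memory to hold the entire model gives no polynomial improvement over the trivial estimator. On the complete graph, any constant ratio needs $n^{3-o(1)}$ bits.

**Paper contributions and roadmap.** The technical sections are organized by the available memory. All guarantees are per user or per edge.

- Estimating individual probabilities with error below $1/4$ requires memory quadratic in the degrees, on logs from which an offline learner recovers them exactly (Section 4.1).

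- Our main result is that, on every graph, ratio $\rho$ with $S$ bits requires $S+m=\Omega(\sum_v d_v^{2-\gamma}/\rho)$ (Section 4.2). Both lower bounds use cascades drawn from a fixed model, with seed sets chosen in advance by an adversary.

- A polynomial-time algorithm achieves any ratio $\rho\ge 2$ with $\tilde O(n+m+\sum_v d_v^2/\rho)$ bits when cascades arrive one at a time (Section 4.3). For interleaved cascades it needs a buffer of recent actions and incurs a small additional error.

- With a fixed spontaneous-adoption rate, the min-wise sketch of STRIP suffices to compete with all models of bounded total influence (Section 5). This uses $\tilde O(n)$ bits and no buffer, and it does not consult the graph during the pass.

Section 2 reviews related work, Section 3 gives definitions, and Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

**Learning influence probabilities.** Saito et al. [19] formulated the likelihood that we study. It becomes a convex problem after a change of variables [16, 17], and the number of cascades needed for learning has been studied in several settings [6, 17]. Vaswani et al. [20] apply online optimization to this likelihood. A small online regret does not produce a single model that fits a whole non-stationary log, so it does not conflict with our bounds.

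For the Jaccard probabilities, STRIP [14] estimates all values above a fixed threshold in $\tilde O(n)$ space, and the same paper proves an $\Omega(n)$ lower bound. We know of no earlier memory–accuracy trade-off for the cascade likelihood.

**Space lower bounds for learning.** The closest result is that of Dagan, Kur and Shamir [8], who prove $\Omega(d^2)$ one-pass bounds for linear separation and linear regression at small constant error. Our Theorem 1 is an elementary analogue for cascades. Theorem 2 covers ratios up to $d^{1-\gamma}$ and adds up over the users of any graph. The Poisson regression bounds of Lie and Munteanu [15] concern summaries that approximate the loss at every parameter vector. Our learner only has to output one good vector.

**Techniques.** Goel, Kapralov and Khanna [10] brought Ruzsa–Szemerédi graphs into streaming lower bounds; see also [2, 3]. We use the nearly complete graphs of Alon, Moitra and Sudakov [1]. In the usual reduction the second player selects an induced matching. In ours he selects a vertex, and the matchings index the parameters to be learned. Hiding one unknown coordinate among coordinates that the players generate themselves is a standard device for set disjointness [4]. Section 5 uses Maurey's sparsification argument [18].

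## 3. PRELIMINARIES

The social graph is $G=(V,E)$. User $v$ has a set $I_v$ of $d_v$ in-neighbors. The stream consists of at most $s$ triples $(u,a,t)$ in time order, each stating that $u$ performed action $a$ at time $t$. A user performs each action at most once. We write $t_u(a)$ for that time, or $\infty$ if there is none, and $A_u$ for the set of actions of $u$. A stream is *grouped* if the triples of each action are consecutive, as assumed in [11].

Identifiers and times take $O(\log(ns))$ bits. The notation $\tilde O$ hides factors polylogarithmic in $n$, $s$ and the accuracy parameters.

**Likelihood.** Fix a propagation window $\tau>0$. For $a\in A_v$, the possible activators of $v$ are
$$F_v(a)=\{u\in I_v: 0<t_v(a)-t_u(a)\le\tau\}.$$
We call $a$ an *adoption* of $v$ if this set is nonempty. Otherwise $v$ is a seed of $a$. Let $N_v$ be the number of adoptions. An action with $t_v(a)>t_u(a)+\tau$ is a *failure* of the edge $(u,v)$, and $c_{uv}$ is the number of its failures.

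Fix $v$ and put $\theta_u=-\ln(1-p_{uv})\in[0,\infty]$ and $\theta(F)=\sum_{u\in F}\theta_u$. The negative log-likelihood of $v$'s behavior is
$$L_v(\theta)=\sum_{u\in I_v}c_{uv}\theta_u+\sum_{\text{adoptions }a}\varphi\big(\theta(F_v(a))\big),\qquad \varphi(z)=-\ln(1-e^{-z}),$$
where $0\cdot\infty=0$. Let $\mathrm{OPT}_v=\inf L_v$. An estimate $\hat\theta$ has *ratio* $\rho$ for $v$ if
$$L_v(\hat\theta)\le \mathrm{OPT}_v+N_v\ln\rho .$$
We omit the subscript $v$ when it is clear.

In the independent cascade (IC) model, a cascade starts from a seed set and proceeds in rounds of length $\tau$. Each newly active user $u$ activates each inactive follower $v$ in the next round, independently with probability $p_{uv}$. A model and a sequence of seed sets *generate* a grouped stream by running the cascades one after another. On such a stream, $\sum_vL_v$ is exactly the negative log-likelihood given the seeds.

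FACT 1. *The function $\varphi$ is nonnegative, decreasing and convex. For $z>0$ and $\rho\ge1$,*
$$\ln\tfrac1z\le\varphi(z)\le\ln(1+\tfrac1z),\quad |\varphi'(z)|\le\tfrac1z,\quad \varphi''(z)\le\tfrac1{z^2},\quad \varphi(z/\rho)\le\varphi(z)+\ln\rho .$$

These follow from $\varphi'(z)=-1/(e^z-1)$, $\varphi''(z)=(2\sinh(z/2))^{-2}$, the inequality $e^z\ge1+z$, and the concavity of $1-e^{-z}$.

If $\langle c,\theta\rangle=xN$ with $x>1$, dividing $\theta$ by $x$ changes the loss by at most $N(1-x+\ln x)\le0$. Hence, for any nonnegative $c$, it suffices to minimize over
$$\langle c,\theta\rangle\le N.\tag{1}$$
Every such $\theta$ is at most $d$ times the vector with entries $N/(dc_u)$. By Fact 1, that vector has ratio $ed$. It is the trivial estimator of Section 1.

**Communication.** We use the information form of the INDEX lower bound [13].

FACT 2. *Alice holds independent uniform bits $\beta_j$ and sends Bob $S$ bits, using public randomness. If Bob can guess $\beta_j$ with probability $\frac12+\zeta_j$ for each $j$, then $S\ge2\sum_j\zeta_j^2$.*

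Indeed, $S$ is at least the sum of the informations that the message carries about the individual bits. By Fano's inequality, the $j$th of these is at least $1-H_2(\frac12+\zeta_j)\ge2\zeta_j^2$.

**Induced matchings.** A matching is *induced* if it contains every edge of the graph whose two endpoints it covers.

FACT 3. *For every $\eta>0$ and all large $k$ there is a bipartite graph $H$ with sides $X,Y$ of size $k$ such that each $y\in Y$ has at least $(1-\eta/2)k$ neighbors, and the edges are partitioned into $q\le k^{1+\eta}$ induced matchings.*

This follows from [1, Theorem 2.6]. That theorem gives constants $C$ and $\mu>0$ such that, for all large even $j$, some graph on $N=C^j$ vertices misses at most $N^{2-\mu}$ edges and is partitioned into at most $N^{1+\eta/2}$ induced matchings. Take $3k\le N\le3C^2k$. Only $o(k)$ vertices miss more than $\eta k/2$ edges. Choose disjoint sets $X,Y$ among the other vertices and keep the edges between them.

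**Hashing.** We use a $\nu$-wise independent function $h$ from actions to a fine dyadic grid in $[0,1)$. It is stored in $O(\nu)$ words.

FACT 4. *Let $\nu\ge4$ be even, and let $X$ be a sum of $\nu$-wise independent variables in $[0,1]$ with $\mathbb EX=\mu$. For $0<\varepsilon\le1$, we have $|X-\mu|\le\varepsilon\mu+3\nu/\varepsilon$ with probability at least $1-8\cdot2^{-\nu}$.*

This is an instance of the bound $\Pr[|X-\mu|\ge A]\le8((\nu\mu+\nu^2)/A^2)^{\nu/2}$ of [5].

## 4. SUPERLINEAR SPACE

In the lower bounds, the algorithm has free access to $G$ and to its random bits, and its running time is unrestricted.

Both proofs use the following setup. Give each node a nonnegative weight, and color the nodes red or blue uniformly at random. A node $v$ of positive weight is a *target* if it is red and has at least $d_v/2$ blue in-neighbors. This happens with probability at least $1/4$, so we can fix a coloring in which the targets carry at least a quarter of the total weight. The blue in-neighbors of a target are its *sources*. Only edges from sources to targets will have positive probability.

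For a target $v$ and $F\subseteq I_v$, the *probe* $(v,F)$ is a cascade whose seeds are $F$ and all targets other than $v$. Only $v$ can be newly activated in it. For every other target, the probe contributes neither an adoption nor a failure.

### 4.1 Lower bound for individual probabilities

THEOREM 1. *For every graph there is a family of IC models with probabilities in $\{0,\frac12\}$, each with a sequence of seed sets, such that the generated log identifies the model within the family with high probability. A one-pass algorithm that, on this family, estimates each $p_{uv}$ with error below $1/4$ with probability at least $2/3$ uses $\Omega(\sum_{v:d_v\ge4}d_v^2)$ bits.*

PROOF. Give weight $d_v^2$ to the nodes with $d_v\ge4$. For a target $v$, let $k=\lfloor d_v/4\rfloor$ and choose sources $x_1,\dots,x_k,z_1,\dots,z_k$. The model for $v$ is specified by a matrix $\beta_v\in\{0,1\}^{k\times k}$ and a row $i_v$. The edge from $x_{i_v}$ has probability $\frac12$. The edge from $z_j$ has probability $\frac12(1-\beta_v(i_v,j))$. All other edges have probability $0$.

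The first phase contains the probes $(v,\{z_j\}\cup\{x_i:\beta_v(i,j)=1\})$ for all $v,j$. The second contains the probes $(v,\{x_i\})$ for all $v,i$. Each probe is repeated $\Theta(\log n)$ times. The first phase displays $\beta_v$, and the second reveals $i_v$ with high probability.

Every first-phase outcome is a fair coin, whatever $i_v$ is. So Alice, who holds the matrices, can simulate this phase and send the memory state. To learn $\beta_v(i,j)$, Bob sets $i_v=i$, chooses the other rows arbitrarily, simulates the second phase, and reads the estimate for $(z_j,v)$. Fact 2 gives the bound. □

### 4.2 Lower bound for every ratio

THEOREM 2. *For every $\gamma\in(0,1)$ there is $\kappa>0$ such that the following holds for every graph $G$ and every $\rho\ge1$. Consider a randomized one-pass algorithm with $S$ bits of memory. Suppose that for every IC model $\theta^*$ with probabilities in $\{0,\frac12,1\}$, every sequence of at most $n^3$ seed sets, and every user $v$, its output on the generated stream satisfies*
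$$L_v(\hat\theta)\le L_v(\theta^*)+N_v\ln\rho\tag{2}$$
*with probability at least $2/3$. Then*
$$S\ \ge\ \kappa\sum_{v:\ \kappa d_v^{1-\gamma}\ge\rho}\frac{d_v^{2-\gamma}}{\rho}.$$

The hard stream again has two phases. In the first, $v$ adopts after large sets of neighbors. The second rules out most neighbors and leaves *pools* of candidates, each containing one real influencer. A learner that spreads weight over whole pools pays for too many failures. It therefore has to identify some influencers, and only the first phase says who they are. The induced matchings let the same sources serve $k$ different choices of the second phase, each of which depends on different bits of the first.

**Parameters.** Fix $\eta\le\gamma/8$ with $1/\eta$ an integer. Give weight $d_v^{2-\gamma}$ to the nodes in the sum, and choose targets as above. For small $\kappa$, the degree $d$ of every target is large in terms of $\eta$, and $\rho\le d^{1-\gamma}$. For each target define
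$$R=\lceil20\ln d\rceil,\qquad W=R^2/\eta,\qquad \psi=\ln(e\rho),\qquad \alpha=\frac{e^{-(1+3\eta)\psi}}{2R},$$
$$J=\Big\lceil\frac{32R\psi}{\eta^2\alpha}\Big\rceil,\qquad b=\frac{32RJ}{\eta},\qquad k=\Big\lfloor\Big(\frac d{8Rb}\Big)^{1/(1+\eta)}\Big\rfloor,$$
$$N_0=(1+\eta)kW,\qquad D=\Big\lceil\frac{N_0\psi}{R\alpha}\Big\rceil .$$
We have
$$Rb=O_\eta(R^4\psi\rho^{1+3\eta})\le\rho\,d^{4\eta}.\tag{3}$$
Hence $d/(Rb)\ge d^{4\eta}$, and $k$ is large enough for Fact 3. Take the graph $H$ with its matchings $M_1,\dots,M_q$, and let $j(e)$ be the index of the matching that contains the edge $e$.

Choose distinct sources $o_y$ for $y\in Y$, and $u(j,i,\ell,z)$ for $j\in[q]$, $i\in[R]$, $\ell\in[b]$, $z\in\{0,1,2\}$. This is possible because $k+3qRb\le4k^{1+\eta}Rb\le d/2$.

A *pool* is a pair $(e,i)\in E(H)\times[R]$. It consists of the $b$ *cells* $(e,i,\ell)$. A pool or cell is *at* a vertex of $H$ if $e$ is incident to that vertex.

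**First phase.** A table $Z$ assigns a value in $\{0,1,2\}$ to every cell of every target. For a target $v$ and $x\in X$, let
$$F_x=\{u(j(e),i,\ell,Z(e,i,\ell)):(e,i,\ell)\text{ at }x\}\ \cup\ \{o_y:xy\notin E(H)\}.$$
This set is nonempty. The first phase contains $W$ copies of the probe $(v,F_x)$ for every $v$ and $x$.

**Second phase.** A *query* consists of a target $v$, a vertex $y\in Y$, and a value $Q(e,i,\ell)\in\{0,1,2\}$ for each cell at $y$. The *candidate* of such a cell is the source $u(j(e),i,\ell,Q(e,i,\ell))$. The cell is a *hit* if $Q$ and $Z$ agree on it.

Let $U_P$ be the set of candidates of a pool $P$ at $y$, and let $U$ be the union of these sets. They are disjoint, since different edges at $y$ lie in different matchings. Let $O=I_v\setminus(U\cup\{o_y\})$. The second phase contains $R$ copies of $(v,U_P)$ for each pool $P$ at $y$, followed by $D$ copies of $(v,O)$. Since $k,\rho\le d\le n$ and $\eta\le1/8$, the two phases contain at most $n^3$ probes.

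LEMMA 1. *If $xy\in E(H)$, then $F_x\setminus O$ consists exactly of the candidates of the hits in the pools $(xy,i)$, $i\in[R]$.*

PROOF. These candidates belong to $F_x\cap U$, and $o_y\notin F_x$. Conversely, let $u(j,i,\ell,z)\in F_x\cap U$. Then $M_j$ covers both $x$ and $y$. Since $M_j$ is induced, it contains $xy$, which is therefore its only edge at $x$ and its only edge at $y$. Thus $z=Z(xy,i,\ell)=Q(xy,i,\ell)$. □

**Outcomes.** In the *simulated stream*, the probed target adopts in every first-phase probe. Each probe $(v,U_P)$ is decided by an independent fair coin, and $v$ never adopts in a probe $(v,O)$.

Let $\hat\theta$ be the algorithm's output for $v$ on this stream. A candidate $u\in U_P$ is *marked* if $\hat\theta_u\ge\alpha$ and at most $J$ members of $U_P$ have this property. A query is *regular* if each pool at $y$ has exactly one hit.

LEMMA 2. *Fix $Z$ and a regular query. With probability at least $1/2$, at least $\eta k/4$ hits have a marked candidate.*

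PROOF. We first exhibit a model $\theta^*$ that explains the stream. The edges into $v$ have probability $\frac12$ from the candidates of hits, $1$ from $o_y$, and $0$ otherwise. Every other target has probability $1$ on the edges from its sources.

Under this model, the second-phase outcomes have exactly the simulated distribution. In the first phase, the other targets always adopt, and so does $v$ in the probes with $xy\notin E(H)$. In the remaining probes, $v$ adopts with probability $1-2^{-R}$ by Lemma 1. The simulated stream is therefore the generated stream conditioned on an event of probability at least $1-kW2^{-R}\ge0.9$. So (2) fails on it with probability at most $10/27$.

By Hoeffding's inequality, each pool has at least $R/4$ failed probes, except with total probability $kRe^{-R/8}\le0.1$. With probability at least $1/2$ both this event and (2) hold, and we assume that they do.

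There are at most $kR$ pools at $y$. Hence $N_v\le kW+kR^2=N_0$, and
$$L_v(\theta^*)\le kW\varphi(R\ln2)+kR^2\ln2\le N_0 .$$
By (2), $L_v(\hat\theta)\le N_0\psi$. All terms of the loss are nonnegative, which gives three conclusions.

(a) Each member of $O$ has at least $D$ failures. So $\hat\theta(O)\le R\alpha$.

(b) Each member of $U$ has at least $R/4$ failures. So $\hat\theta(U)\le4N_0\psi/R\le8kR\psi/\eta$. The number of pools with more than $J$ candidates of weight at least $\alpha$ is therefore at most $8kR\psi/(\eta J\alpha)\le\eta k/4$.

(c) The possible activators in a probe $(v,F_x)$ lie in $F_x\cup O$. So $\sum_x\varphi(\hat\theta(F_x\cup O))\le(1+\eta)k\psi$. Since $(1+\eta)/(1+3\eta)\le1-\eta$, at least $\eta k$ of these terms are at most $(1+3\eta)\psi$. For each of them, $\varphi(z)\ge\ln(1/z)$ gives $\hat\theta(F_x\cup O)\ge2R\alpha$.

At least $\eta k/2$ of the vertices $x$ found in (c) are adjacent to $y$. For each of these, (a) and Lemma 1 show that the candidates of the $R$ hits in the pools $(xy,i)$ have total weight at least $R\alpha$. One of them has weight at least $\alpha$. After discarding the pools in (b), at least $\eta k/4$ such candidates remain, and they are marked. □

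PROOF (of Theorem 2). Alice holds a uniform bit $\beta_\xi$ for each cell $\xi$ of each target. The public randomness supplies the algorithm's coins, a uniform permutation $\sigma_\xi$ of $\{0,1,2\}$ for each cell, and a uniformly chosen *reserved* cell in each pool.

Alice sets $Z(\xi)=\sigma_\xi(0)$ on reserved cells and $Z(\xi)=\sigma_\xi(\beta_\xi)$ on the others. She simulates the first phase and sends the memory state.

Suppose that Bob is asked for the bit of a cell $\xi_0$, which belongs to target $v$ and is at $y\in Y$. He sets $Q(\xi)=\sigma_\xi(0)$ for $\xi=\xi_0$ and for the reserved cells of the pools at $y$ that do not contain $\xi_0$. On all other cells at $y$ he sets $Q(\xi)=\sigma_\xi(2)$. He simulates the second phase and answers $0$ exactly when the candidate of $\xi_0$ is marked.

Fix $v$ and $y$, and let $\xi_0$ be uniform among the cells at $y$. The bits, the reserved cells and $\xi_0$ determine the set of hits. Conditioned on all of these, different cells are independent. In each cell $Z$ is uniform, and $Q$ either equals $Z$ (on a hit) or is uniform among the other two values. This law depends only on the set of hits. Thus, *given the set of hits, the triple $(Z,Q,\hat\theta)$ is independent of $\xi_0$*, for either value of $\beta_{\xi_0}$.

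If $\beta_{\xi_0}=0$, the query is regular. Given the set of hits, $\xi_0$ is uniform among them, and there are at most $kR$ of them. By Lemma 2, Bob answers $0$ with probability at least
$$\frac12\cdot\frac{\eta k/4}{kR}=\frac{\eta}{8R}.$$

If $\beta_{\xi_0}=1$, then $\xi_0$ is reserved with probability $1/b$. Otherwise its pool is the only pool at $y$ without a hit, and given the set of hits, $\xi_0$ is uniform in that pool. A pool has at most $J$ marked candidates, whatever the algorithm outputs. So Bob answers $0$ with probability at most
$$\frac{J+1}b\le\frac{\eta}{16R}.$$

Bob's advantage, averaged over the cells at $y$, is therefore at least $\eta/(32R)$. By (3) and the choice of $k$, the number of cells of a target is at least
$$\tfrac12k^2Rb=\Omega\big(d^{2-2\eta}/(Rb)\big)=\Omega(d^{2-6\eta}/\rho).$$
Fact 2 and convexity give
$$S\ge\sum_{\text{targets }v}\Omega_\eta\Big(\frac{d_v^{2-6\eta}}{\rho\ln^2d_v}\Big)=\Omega_\eta\Big(\sum_{\text{targets }v}\frac{d_v^{2-\gamma}}{\rho}\Big).$$
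The targets carry at least a quarter of the weight, and the theorem follows. □

Lemma 2 uses the algorithm's guarantee only to obtain $L_v(\hat\theta)\le N_0\psi$. Since $\mathrm{OPT}_v\le N_0$, the bound also holds, with $\rho=e^{C-1}$, for algorithms that achieve $L_v(\hat\theta)\le C\cdot\mathrm{OPT}_v$ with probability $2/3$ on every stream.

### 4.3 A nearly matching algorithm

Algorithm 1 keeps about $d/\rho$ sampled adoptions per user, which is fewer than the number of parameters. It fits the sample and then resets every coordinate that is within a factor $\rho$ of a scaled copy of the trivial estimator. This costs a factor $\rho$ per adoption. Only about $d/\rho$ coordinates survive, so the result generalizes from the sample.

THEOREM 3. *Let $\rho\ge1$ and $\varepsilon,\delta\in(0,\frac12)$. There is a polynomial-time one-pass algorithm for which the following holds for all users simultaneously, with probability at least $1-\delta$.*

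1. *On grouped streams it uses $\tilde O\big(n+\varepsilon^{-3}(m+\sum_vd_v^2/\rho)\big)$ bits, and $L_v(\hat\theta)\le\mathrm{OPT}_v+N_v\ln\rho+\varepsilon N_v$.*
2. *On arbitrary streams it also stores the triples of the last $\tau$ time units, and $L_v(\hat\theta)\le\mathrm{OPT}_v+N_v\ln\rho+\varepsilon|A_v|$.*

Fix $v$. Let $N'=N$ in the first case and $N'=|A_v|$ in the second. In both cases $F_v(a)$ can be read from the buffer when $v$ performs $a$; in the first case the buffer is the current cascade. We also need estimates $\hat c_u$ with
$$\max\{c_u,\ \varepsilon^2N'/d\}\ \le\ \hat c_u\ \le\ (1+\varepsilon)c_u+\varepsilon^2N'/d .\tag{4}$$
On grouped streams we count failures exactly and add $\varepsilon^2N/d$. The general case is covered by the next lemma, which is proved in the Appendix.

LEMMA 3. *With a buffer of the last $\tau$ time units and $\tilde O(n+m/\varepsilon^3)$ further bits, one pass suffices to obtain (4) with $N'=|A_v|$ for all edges, with probability at least $1-\delta/2$.*

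```
Algorithm 1: SAMPLE, FIT AND RESET (user v)

PROCESS STREAM
  Maintain N and the estimates ĉ_u.
  Maintain K independent uniform samples F_1, ..., F_K from the
  activator sets of v's adoptions (reservoir sampling).

ESTIMATE
  If N = 0, return 0.
  g_u ← εN / (d ĉ_u) for each in-neighbor u.
  θ̃ ← a minimizer, up to additive error εN, of
        L̂(θ) = <ĉ,θ> + (N/K) Σ_i φ(θ(F_i))
      subject to θ ≥ g and <ĉ,θ> ≤ 2N.
  θ̂_u ← g_u if θ̃_u ≤ ρ g_u, and g_u ⌈θ̃_u / g_u⌉ otherwise.
  Return θ̂.
```

PROOF (of Theorem 3). Assume $N\ge1$ and (4). Let $\bar L\ge L$ be the loss with $\hat c$ in place of $c$.

*A comparison point.* Take any $\theta$ satisfying (1) and cap its coordinates at $1/\varepsilon$. Since $\varphi(1/\varepsilon)\le\varepsilon$, this raises $L$ by at most $\varepsilon N$. At the capped vector, (4) gives $\bar L-L\le\varepsilon N+\varepsilon N'$. Hence $\min\bar L\le\mathrm{OPT}+3\varepsilon N'$.

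By (1) applied to $\hat c$, some minimizer of $\bar L$ has $\langle\hat c,\theta\rangle\le N$. Add $g$ to it. Since $\langle\hat c,g\rangle=\varepsilon N$, the resulting vector $\theta^\circ$ is feasible in Algorithm 1, and $\bar L(\theta^\circ)\le\mathrm{OPT}+4\varepsilon N'$.

*The reset.* We have $\tilde\theta/\rho\le\hat\theta\le\tilde\theta+g$. By Fact 1,
$$\hat L(\hat\theta)\le\hat L(\tilde\theta)+N\ln\rho+\varepsilon N .$$
Feasibility gives $\sum_u\tilde\theta_u/g_u\le2d/\varepsilon$. So the ratios $\hat\theta_u/g_u$ are positive integers of size at most $3d/\varepsilon$, and at most $2d/(\varepsilon\rho)$ of them differ from $1$. The set $\mathcal C$ of all such vectors does not depend on the samples, and
$$\ln|\mathcal C|=O\Big(\frac d{\varepsilon\rho}\ln\frac d\varepsilon\Big).$$

*Generalization.* Since $\hat c_u\le3s$, we have $g_u\ge\varepsilon/(3ds)$. For $\theta\ge g$, each adoption term therefore lies in $[0,\Lambda]$, where $\Lambda=\ln(1+3ds/\varepsilon)$. Choose
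$$K=\Theta\Big(\frac{\Lambda^2}{\varepsilon^2}\Big(\frac d{\varepsilon\rho}\ln\frac d\varepsilon+\ln\frac n\delta\Big)\Big).$$
By Hoeffding's inequality and a union bound, $|\hat L-\bar L|\le\varepsilon N$ on $\mathcal C\cup\{\theta^\circ\}$ with probability at least $1-\delta/(2n)$. In that event
$$L(\hat\theta)\le\hat L(\hat\theta)+\varepsilon N\le\hat L(\theta^\circ)+N\ln\rho+3\varepsilon N\le\mathrm{OPT}+N\ln\rho+8\varepsilon N' .$$
Rescaling $\varepsilon$ gives the stated accuracy.

*Resources.* The samples take $Kd=\tilde O(\varepsilon^{-3}(d+d^2/\rho))$ bits. In the variables $\theta_u/g_u$, the feasible region is a simplex of diameter $O(d/\varepsilon)$, and Fact 1 bounds each partial derivative of $\hat L/N$ by $2$ in absolute value. Projected gradient descent thus finds $\tilde\theta$ in polynomial time with $\tilde O(d)$ additional bits. □

COROLLARY 1. *Fix a graph and $\rho\ge2$. Let $S$ be the least memory with which a one-pass algorithm achieves ratio $\rho$ for each user, with probability $2/3$, on all grouped streams of length at most $n^4$. For every fixed $\gamma>0$,*
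$$\Omega\Big(\sum_v d_v^{2-\gamma}/\rho\Big)\ \le\ S+m\ \le\ \tilde O\Big(n+m+\sum_vd_v^2/\rho\Big).$$

PROOF. Ratio $\rho$ implies (2). A node omitted from the sum in Theorem 2 has $\kappa d_v^{2-\gamma}/\rho<d_v$, which gives the lower bound. For the upper bound, apply Theorem 3 with $\rho/2$ and $\varepsilon=1/4$. □

## 5. LINEAR SPACE

In the hard models of Section 4, the probabilities entering a single user have a large sum. We now show that a bound on this sum, together with a background rate of adoption, reduces the memory to $\tilde O(n)$.

Suppose that an external source can also activate each user, with a fixed probability $1-e^{-\lambda}$. Up to a constant that does not depend on $\theta$, the loss becomes
$$L_v^\lambda(\theta)=\langle c,\theta\rangle+\sum_{a\in A_v}\varphi\big(\lambda+\theta(F_v(a))\big).$$
We compete with all $\theta\ge0$ such that $\|\theta\|_1\le B$. These include all models with $\sum_up_{uv}\le1-e^{-B}$.

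The sketch is the one used by STRIP's linear-space algorithm, which builds on min-wise sampling [7]. We add one counter per user. Thus user $u$ keeps $|A_u|$ and the $K$ pairs (action, time) whose actions have the smallest hash values.

THEOREM 4. *Let $B\ge1$ and $\lambda,\varepsilon,\delta\in(0,\frac12)$. For $K=\tilde O(B^2/(\varepsilon^3\lambda^2))$, the sketches take $\tilde O(nK)$ bits and are built in one pass over an arbitrary stream, without access to $G$. From the sketches of $v$ and its in-neighbors one can compute, in polynomial time, a vector $\hat\theta\ge0$ with $\|\hat\theta\|_1\le B$. With probability at least $1-\delta$, for all $v$,*
$$L_v^\lambda(\hat\theta)\le\min_{\theta\ge0,\ \|\theta\|_1\le B}L^\lambda_v(\theta)+\varepsilon|A_v| .$$

PROOF. Write $N=|A_v|$ and $L=L_v^\lambda$. If $N=0$ we return $0$. Otherwise let $\theta^*$ attain the minimum.

*Very active neighbors are irrelevant.* If $|A_u|>N(1+1/\lambda)$, then $c_u\ge|A_u|-N>N/\lambda$. By Fact 1, $L$ is then strictly increasing in $\theta_u$, so $\theta^*_u=0$. We restrict all vectors to the set $I'$ of the remaining in-neighbors.

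*The sketches determine a sampled loss.* Let $\Lambda=\ln(1+1/\lambda)\ge1$ and $\varepsilon'=\varepsilon/\Lambda$. Write $L=\sum_a\ell_a$, where $\ell_a$ collects the terms of action $a$. On the feasible set, $0\le\ell_a\le B+\Lambda$.

Let $T=\lceil B/(\varepsilon\lambda)\rceil$, and let $\mathcal C$ be the set of feasible vectors whose entries are multiples of $B/T$. Then $|\mathcal C|\le n^T$. Take an even $\nu=\Theta(T\log n+\log(n/\delta))$. Let $r$ be $\min\{1,\,3\nu(B+\Lambda)/(\varepsilon\varepsilon'N)\}$, rounded up to a power of two, and set
$$\hat L(\theta)=\frac1r\sum_{a:\,h(a)<r}\ell_a(\theta).$$
By Fact 4 and a union bound, the following hold for all $v$ with probability at least $1-\delta$.

- $|\hat L-L|\le\varepsilon'L+\varepsilon N$ on $\mathcal C\cup\{\theta^*\}$.
- User $v$ has at most $3rN$ actions with $h(a)<r$.
- Each $u\in I'$ has at most $2rN(1+1/\lambda)+3\nu$ such actions.

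The last two bounds are $O(\nu(B+\Lambda)\Lambda/(\varepsilon^2\lambda))$, and we choose $K$ to exceed them. The sketches of $v$ and $I'$ then contain all their sampled actions, so they determine $\hat L$.

*Fitting and rounding.* Find a feasible $\tilde\theta$ that minimizes the convex function $\hat L$ up to error $\varepsilon N$. Form $\hat\theta\in\mathcal C$ by $T$ independent draws. Each draw adds $B/T$ to coordinate $u$ with probability $\tilde\theta_u/B$, and adds nothing with the remaining probability. Then $\mathbb E\hat\theta=\tilde\theta$.

For a set $F$, let $z=\lambda+\tilde\theta(F)$ and $z'=\lambda+\hat\theta(F)$. Since $\varphi''(x)\le x^{-2}$,
$$\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)\le\frac{z'}z-1-\ln\frac{z'}z\le\frac{(z'-z)^2}{zz'}\le\frac{(z'-z)^2}{\lambda z}.$$
The variance of $z'$ is at most $(B/T)z\le\varepsilon\lambda z$. So each $\varphi$ term grows by at most $\varepsilon$ in expectation, and $\mathbb E\hat L(\hat\theta)\le\hat L(\tilde\theta)+3\varepsilon N$. Each $\hat\theta(F)$ is a scaled binomial variable. The method of conditional expectations [9] therefore finds, in polynomial time, an outcome that meets this bound.

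For this outcome,
$$(1-\varepsilon')L(\hat\theta)\le\hat L(\hat\theta)+\varepsilon N\le\hat L(\theta^*)+5\varepsilon N\le(1+\varepsilon')L(\theta^*)+6\varepsilon N .$$
Since $L(\theta^*)\le L(0)\le N\Lambda$, we obtain $L(\hat\theta)\le L(\theta^*)+16\varepsilon N$. Rescaling $\varepsilon$ completes the proof. □

## 6. CONCLUSION AND FUTURE WORK

On grouped streams, fitting the independent cascade model within ratio $\rho$ for each user takes about $\sum_vd_v^2/\rho$ bits beyond the size of the graph. The lower bound persists when the model is correctly specified. With a background adoption rate and bounded total influence, the sketch that STRIP uses for pairwise frequencies also supports likelihood maximization.

Three questions remain. Our bounds differ by a factor $d^\gamma$, for arbitrarily small $\gamma$, and we do not know whether the gap can be made polylogarithmic. The hard streams use seed sets that change over time, so the lower bounds do not apply to independent, identically distributed seeds. Finally, we have not determined how the trade-off improves with additional passes.

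## 8. APPENDIX

PROOF (of Lemma 3). To decide whether an action of $u$ is a failure, we must know whether $v$ has already performed it, possibly long ago. We keep this information for a sample of the actions.

Let $h$ be $\nu$-wise independent, for an even $\nu=\Theta(\log(ns/\delta))$. Consider a user $v$ of in-degree $d\ge1$ who has performed $x$ actions so far. Its *level* is the largest $j\ge1$ with $2^j\le\varepsilon^3x/(27\nu d)$, or $0$ if there is none. The level never decreases and does not depend on $h$.

At level $j$, user $v$ stores those of its actions that have $h(a)<2^{-j}$. These are sampled at rate $2^{-j}$ from a fixed set of $O(2^j\nu d/\varepsilon^3)$ actions. By Fact 4 and a union bound over users and levels, every user stores $O(\nu d/\varepsilon^3)$ actions at all times, except with probability $\delta/4$. We abort if this bound is exceeded.

A triple $(u,a,t)$ leaves the buffer just before the first triple with time greater than $t+\tau$ is processed, or when the stream ends. At that moment, consider each follower $v$ of $u$ and each $j$ between $v$'s current level and $\log_2s$. We increment a counter $C_{uv,j}$ if $h(a)<2^{-j}$ and $v$ does not store $a$.

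Let $j$ be the final level of $v$. Then $C_{uv,j}$ is exactly the number of failures of $(u,v)$ with $h(a)<2^{-j}$. If $j=0$, it equals $c_u$, and we put $\tilde c_u=c_u$. Otherwise, Fact 4 with parameter $\varepsilon/3$ gives
$$|2^jC_{uv,j}-c_u|\le\varepsilon c_u/3+9\nu2^j/\varepsilon$$
for all edges, except with probability $\delta/4$. Put
$$\tilde c_u=\frac{2^jC_{uv,j}+9\nu2^j/\varepsilon}{1-\varepsilon/3}.$$
Then
$$c_u\le\tilde c_u\le(1+\varepsilon)c_u+27\nu2^j/\varepsilon\le(1+\varepsilon)c_u+\varepsilon^2|A_v|/d .$$
In both cases, $\hat c_u=\max\{\tilde c_u,\ \varepsilon^2|A_v|/d\}$ satisfies (4). The counters and stored actions take $\tilde O(n+m/\varepsilon^3)$ bits. □
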